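\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cb}{\bar{\boldsymbol{c}}}
\newcommand{\zb}{\bar{\boldsymbol{z}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gap}{\vspace{0.05in}}

\title{Local Optimality in Mixed-norm Clustering: \\
A Short Proof of the Integer Programming Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Liu, Peng, Xie, Yuan, and Pang relate the local minimizers of
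the $\ell_{p,q}$ mixed-norm clustering model to the global minimizers of
the restricted subproblems solved in progressive integer programming
(PIP). Their result consists of four theorems about three subproblems.
This paper proves all four by one short argument. The feasible set of
each subproblem contains the feasible clusterings whose centers are near
the current ones. When all strict assignments are fixed, it is also
contained in a product set on which the objective is a finite family of
convex functions. The first inclusion gives the sufficient conditions for
local optimality, and the second gives all the converses. For $q=1$, the
argument shows further that the center--sample separation assumption is
needed only at tied observations, and not at all for $K$-medians over a
box. An example shows that it cannot be dropped at ties when $p=2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

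Center-based clustering summarizes observations
$\xi^1,\ldots,\xi^N\in\mathbb{R}^d$ by $K>1$ centers
$\bc=(c^1,\ldots,c^K)$ and attaches each observation to one of them. In
$K$-means and $K$-medians, one norm decides both which center is nearest
and what the attachment costs. Liu, Peng, Xie, Yuan, and Pang \cite{LPXYP}
allow the two norms to differ. To state their model, let $p,q\in\{1,2\}$,
write $[m]\triangleq\{1,\ldots,m\}$, and put
$r_{sk}(\bc)\triangleq\|\xi^s-c^k\|_q$. Let $\cZ$ be the set of matrices
in $\{0,1\}^{N\times K}$ with a single $1$ in each row, and let
\[
\cZ(\bc)\,\triangleq\,\left\{\,\bz\in\cZ \,\mid\, z_{sk}=0
\text{ whenever } r_{sk}(\bc)>\min_{k'\neq k}r_{sk'}(\bc)\,\right\}
\]
be the nonempty set of nearest-center assignments. The $\ell_{p,q}$
clustering problem is
\begin{equation}\label{eq:pq}
\operatorname*{\mathbf{minimize}}_{\bc\in\cC,\ \bz\in\cZ(\bc)}\quad
F(\bc,\bz)\,\triangleq\,\frac1N\sum_{s=1}^N\sum_{k=1}^K
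z_{sk}\,\|\xi^s-c^k\|_p^p .
\end{equation}
As in \cite[Section~2]{LPXYP}, the centers are confined to a convex set
$\cC$ on which a constant $M$ bounds every $r_{sk}(\bc)$ and every
$\|\xi^s-c^k\|_p^p$. All neighborhoods of centers are relative to $\cC$.

Progressive integer programming \cite{FLP,ZLWP} improves a feasible
solution by fixing some of its binary variables and solving the smaller
integer program that remains. The main theoretical result of \cite{LPXYP},
contained in Theorems~1--4 there, explains what it means for this step to
find no improvement. The solution is then locally optimal in a strong
sense, and a converse holds if nearest centers are unique or if $p=q$.
We know of no proof of this result other than the original one, which
treats the subproblems in turn and proves the two converses separately.

For $p=q$ there is closely related earlier work. Local solutions of
$K$-means are characterized in \cite{CYY} and, for other notions of
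locality, in \cite{LMT}; those of multi-source Weber problems are studied
in \cite{LNTV}. Closest to our argument are two papers of Van Dessel and
Glineur. They certify a local minimizer of a finite minimum of convex
functions by minimizing the active functions globally
\cite[Proposition~1.4 and Lemma~2.3]{VG1}, and they test local optimality
for sums of such minima by a reduced mixed-integer program \cite{VG2}. In
all of these works the objective itself selects the active assignment,
which is not so in \eqref{eq:pq} when $p\neq q$.

Our proof uses two standard facts: finitely many strict inequalities
between continuous functions persist in a neighborhood, and a local
minimizer of a convex function on a convex set is global. Both are also
used in \cite{LPXYP}, as is the observation that tied assignments have
equal cost when $p=q$. The contributions are the following.

\gap
\noindent $\bullet$ We replace the analysis of the individual subproblems
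by two set inclusions that they all satisfy. Every converse then reduces to one
statement about the convex functions $F(\cdot,\bz)$, in which no
subproblem appears. No result of \cite{LPXYP} or of the other cited papers
is invoked.

\gap
\noindent $\bullet$ We use the same argument to weaken the separation
assumption made for $q=1$, as asked at the end of \cite{LPXYP}.

\gap
Section~\ref{sec:theory} contains the theorem and its complete proof.
Section~\ref{sec:q1}, which is not needed for that proof, treats the
separation assumption.

\section{Restricted Subproblems and Optimality Theory}\label{sec:theory}

Fix a feasible pair $(\cb,\zb)$ of \eqref{eq:pq}, called the
{\sl incumbent}, and let $\bar v\triangleq F(\cb,\zb)$. We first write the
three subproblems of \cite{LPXYP} in a common form and then prove the
theorem for that form.

\subsection{A common form of the partial IP models}

Partition $[N]\times[K]$ into $\cJ_<$, $\cJ_=$, and $\cJ_>$ according as
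$r_{sk}(\cb)$ is less than, equal to, or greater than
$\min_{k'\neq k}r_{sk'}(\cb)$. A {\sl fixing} is a pair of sets
$\cJ_1\subseteq\cJ_<$ and $\cJ_0\subseteq\cJ_>$. The {\sl full fixing} is
$(\cJ_<,\cJ_>)$. With $\cJ_c$ denoting the complement of
$\cJ_1\cup\cJ_0$, the subproblem of a fixing is
\begin{subequations}\label{eq:sub}
\begin{align}
\operatorname*{\mathbf{minimize}}_{\bc\in\cC,\ \bz\in\cZ,\ \boldsymbol t}
\quad & \frac1N\sum_{(s,k)\in\cJ_c}t_{sk}
 +\frac1N\sum_{(s,k)\in\cJ_1}\|\xi^s-c^k\|_p^p \notag\\
\textbf{subject to}\quad
& z_{sk}=1 \text{ on } \cJ_1,\qquad z_{sk}=0 \text{ on } \cJ_0,
 \label{eq:fix}\\
& r_{sk}(\bc)-h_{sk'}(\bc)\leq M(1-z_{sk}),
 \qquad (s,k)\in\cR,\ k'\neq k, \label{eq:compare}\\
& t_{sk}\geq\max\left\{0,\ \|\xi^s-c^k\|_p^p-M(1-z_{sk})\right\},
 \qquad (s,k)\in\cJ_c. \label{eq:t}
\end{align}
\end{subequations}
Its three versions differ only in the index set $\cR$ and the functions
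$h_{sk}$:
\begin{center}
\begin{tabular}{llll}
\toprule
Version & $\cR$ & $h_{sk}(\bc)$ & In \cite{LPXYP}\\
\midrule
exact & $\cJ_1\cup\cJ_c$ & $r_{sk}(\bc)$ & Section 2.1\\
matched ($p=q$) & $\cJ_1$ & $r_{sk}(\bc)$ & Section 2.2\\
linearized ($q=1$) & $\cJ_1\cup\cJ_c$ &
$\sum_{j=1}^d\operatorname{sgn}(\xi^s_j-\bar c^k_j)\,(\xi^s_j-c^k_j)$ &
Section 3.1\\
\bottomrule
\end{tabular}
\end{center}
Here $\operatorname{sgn}(0)=0$. For the linearized version, \cite{LPXYP}
assumes the separation condition
\begin{equation}\label{eq:sep}
\bar c^k_j\neq\xi^s_j\qquad\text{for all } j\in[d]
\end{equation}
at every pair $(s,k)$. Where \eqref{eq:sep} holds, the signs of
$\xi^s_j-c^k_j$ are constant near $\cb$, so that $h_{sk}=r_{sk}$ near
$\cb$.

Following \cite{LPXYP}, we call the incumbent {\sl self-global} for a
fixing if, together with
$\bar t_{sk}=\bar z_{sk}\|\xi^s-\bar c^k\|_p^p$, it is a global minimizer
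of \eqref{eq:sub}.

\subsection{The optimality theorem}

\begin{theorem}[Theorems~1--4 of \cite{LPXYP}]\label{th:main}
Choose one of the three versions of \eqref{eq:sub}. For the linearized
version, suppose that \eqref{eq:sep} holds at every $(s,k)$. Consider the
statements:
\begin{itemize}
\item[(A$^*$)] the incumbent is self-global for the full fixing;
\item[(A)] the incumbent is self-global for some fixing;
\item[(B)] the incumbent is a {\sl strong center-local minimizer} of
\eqref{eq:pq}, that is, $F(\bc,\bz)\geq\bar v$ for all $\bc$ near $\cb$
and all $\bz\in\cZ(\bc)$;
\item[(B$'$)] $F(\bc,\bz)\geq\bar v$ for all $\bc$ near $\cb$ and all
$\bz\in\cZ$;
\item[(C)] the incumbent is a local minimizer of \eqref{eq:pq} in the
pair $(\bc,\bz)$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] (A$^*$) $\Rightarrow$ (A) $\Rightarrow$ (B) $\Rightarrow$ (C).
\item[(ii)] If every observation has a unique nearest center in $\cb$,
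then (A$^*$), (A), (B), and (C) are equivalent.
\item[(iii)] If $p=q$, then (A$^*$), (A), (B), and (B$'$) are equivalent.
\end{itemize}
\end{theorem}

\begin{proof}
By the choice of $M$, the right side of \eqref{eq:t} equals
$z_{sk}\|\xi^s-c^k\|_p^p$. Hence the incumbent is self-global if and only
if it minimizes $F$ over the set $\cS$ of pairs in $\cC\times\cZ$
satisfying \eqref{eq:fix} and \eqref{eq:compare}.

\gap
\noindent{\sl Two inclusions.} By definition, $\cZ(\cb)$ consists of the
assignments that vanish on $\cJ_>$. These equal $1$ on $\cJ_<$, because
the rest of such a row lies in $\cJ_>$. So $\cZ(\cb)$ is exactly the set
of assignments that obey the full fixing, and
\begin{equation}\label{eq:outer}
\cS\,\subseteq\,\cC\times\cZ(\cb)\qquad\text{for the full fixing.}
\end{equation}
For $\bc$ near $\cb$ the strict inequalities defining $\cJ_>$ persist, so
$\cZ(\bc)\subseteq\cZ(\cb)$. Thus each $\bz\in\cZ(\bc)$ satisfies
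\eqref{eq:fix} for every fixing. It satisfies \eqref{eq:compare} as well:
since $h_{sk'}=r_{sk'}$ near $\cb$, the left side is at most $M$, and is
at most $0$ when $z_{sk}=1$. Therefore
\begin{equation}\label{eq:inner}
\{\bc\}\times\cZ(\bc)\,\subseteq\,\cS\qquad
\text{for every fixing and all $\bc$ near $\cb$.}
\end{equation}
This shows that the incumbent lies in $\cS$ and that (A) $\Rightarrow$
(B). The rest of (i) is immediate.

\gap
\noindent{\sl The converses.} Statement (A$^*$) follows from
\begin{itemize}
\item[(D)] for each $\bz\in\cZ(\cb)$, the point $\cb$ is a local minimizer
of $F(\cdot,\bz)$ on $\cC$ with value $\bar v$.
\end{itemize}
Indeed, $F(\cdot,\bz)$ is convex, so (D) gives $F\geq\bar v$ on all of
$\cC\times\cZ(\cb)$, and \eqref{eq:outer} applies.

In case (ii), $\emptyset\neq\cZ(\bc)\subseteq\cZ(\cb)=\{\zb\}$ for $\bc$
near $\cb$. So $(\bc,\zb)$ is feasible for all such $\bc$, and (C) implies
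(D).

In case (iii), minimizing row by row shows that
$\cZ(\bc)=\operatorname{argmin}_{\bz\in\cZ}F(\bc,\bz)$. So (B) and (B$'$)
are the same statement, and $F(\cb,\bz)=\bar v$ for all $\bz\in\cZ(\cb)$.
Hence (B$'$) implies (D).
\end{proof}

\subsection{A summary of the connections}

The four theorems of \cite{LPXYP} are the following cases of
Theorem~\ref{th:main}.
\begin{center}
\begin{tabular}{llll}
\toprule
In \cite{LPXYP} & Version & Assertion & Part\\
\midrule
Theorem 1 & exact & (A) $\Rightarrow$ (B) $\Rightarrow$ (C) & (i)\\
Theorem 2 & exact & (A) $\Leftrightarrow$ (C) under uniqueness & (ii)\\
Theorem 3 & matched &
(A$^*$) $\Leftrightarrow$ (B) $\Leftrightarrow$ (B$'$) & (iii)\\
Theorem 4 & linearized & those of Theorems 1 and 2 & (i), (ii)\\
\bottomrule
\end{tabular}
\end{center}
The linearized subproblem is displayed in \cite{LPXYP} after adding to
$\cJ_0$ the other entries of every row that meets $\cJ_1$, and after
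substituting the fixed variables. The added entries lie in $\cJ_>$. The
enlarged pair is thus again a fixing and the full fixing is unchanged, so
Theorem~\ref{th:main} covers that formulation in both directions.

The saving is largest in the converses. For $p=q$, the original proof
joins $\cb$ by a segment to the centers of a feasible point of the subproblem. It
chooses new nearest-center assignments along the segment, checks the
fixings for them, lifts them to the $t$-variables, and compares the
resulting values. Above, the assignment is never changed, and
\eqref{eq:outer} discards the constraints \eqref{eq:compare}. Since these
constraints are the only difference between the versions, one appeal to
convexity serves for all three subproblems under either hypothesis.

\section{The Separation Assumption for
\texorpdfstring{$q=1$}{q=1}}\label{sec:q1}

Requiring \eqref{eq:sep} at every pair is restrictive when $p=1$. Suppose
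that (C) holds, nearest centers are unique, and $\cb$ is interior to
$\cC$. By (D), the center of each nonempty cluster is a coordinatewise
median. So \eqref{eq:sep} fails as soon as some cluster has odd size, and
in particular whenever $N$ is odd. The proof of Theorem~\ref{th:main} used
separation only to verify \eqref{eq:compare} in \eqref{eq:inner}, and less
suffices.

\begin{proposition}\label{pr:sep}
The conclusions of Theorem~\ref{th:main} hold for the linearized version
under either of the following hypotheses:
\begin{itemize}
\item[(a)] condition \eqref{eq:sep} holds at every $(s,k)\in\cJ_=$, which
is vacuous if nearest centers are unique;
\item[(b)] $p=q=1$ and $\cC$ is a box.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\bc$ be near $\cb$, let $\bz\in\cZ(\bc)\subseteq\cZ(\cb)$, and
consider \eqref{eq:compare} for $(s,k)$ and $k'\neq k$. Every term of
$h_{sk'}(\bc)$ is nonnegative, so the constraint holds if $z_{sk}=0$. If
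$z_{sk}=1$, then $r_{sk}(\cb)\leq r_{sk'}(\cb)=h_{sk'}(\cb)$, and the
constraint holds by continuity when this inequality is strict. It also
holds when $h_{sk'}(\bc)=r_{sk'}(\bc)$. The only case left is
\begin{equation}\label{eq:left}
z_{sk}=1,\qquad r_{sk}(\cb)=r_{sk'}(\cb),\qquad
h_{sk'}(\bc)\neq r_{sk'}(\bc).
\end{equation}

(a) The first two conditions in \eqref{eq:left} put $(s,k')$ in $\cJ_=$,
and then \eqref{eq:sep} excludes the third. Thus \eqref{eq:inner} holds,
and the proof of Theorem~\ref{th:main} applies.

(b) Suppose first that $\bc$ differs from $\cb$ in at most one scalar
coordinate. In case \eqref{eq:left}, that coordinate must be some
$c^{k'}_j$ with $\bar c^{k'}_j=\xi^s_j$. Neither $h_{sk'}$ nor $r_{sk}$
depends on it, so $r_{sk}(\bc)=h_{sk'}(\bc)$ and the constraint holds.
Hence \eqref{eq:inner} is valid for such $\bc$. In particular the
incumbent lies in $\cS$, which is all that the converses require of
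\eqref{eq:inner}.

It remains to prove (A) $\Rightarrow$ (B). Since $p=q$, statement (A) gives
$\min_{\bz\in\cZ}F(\bc,\bz)\geq\bar v$ for the centers $\bc$ just
considered. Fix $\bz\in\cZ(\cb)$, so that $F(\cb,\bz)=\bar v$. The
function $F(\cdot,\bz)$ is a sum of functions of single coordinates. For
any $\bc$ near $\cb$, the difference $F(\bc,\bz)-\bar v$ is therefore the
sum of the changes caused by moving each coordinate of $\cb$ alone. These
moves stay in the box, so each change is nonnegative. Now (B) follows from
$\cZ(\bc)\subseteq\cZ(\cb)$.
\end{proof}

For $p=2$, some condition at the ties is necessary, even on a box.

\begin{example}
Let $p=2$, $q=1$, $d=K=2$, $N=3$, and
\[
\xi^1=(0,0),\quad \xi^2=(-3,-3),\quad \xi^3=(1,0),\qquad
\bar c^1=(-1,-1),\quad \bar c^2=(2,0).
\]
Write $\bc=(\bar c^1+u,\bar c^2+w)$, and let $\cC$ be given by
$\|u\|_\infty,\|w\|_\infty\leq1/7$. Only $\xi^1$ is tied. Let $\zb$ assign
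$\xi^1,\xi^2$ to the first center and $\xi^3$ to the second. The full
fixing allows just one other assignment $\bz'$, which moves $\xi^1$ to the
second center. We have $3\bar v=11$ and, on $\cC$,
\begin{align*}
3F(\bc,\zb)&=11+2(u_1+u_2+w_1)+2\|u\|_2^2+\|w\|_2^2,\\
3F(\bc,\bz')&=13+4(u_1+u_2)+6w_1+\|u\|_2^2+2\|w\|_2^2\,\geq\,11.
\end{align*}
For $\zb$, the linearized constraint $r_{11}(\bc)\leq h_{12}(\bc)$ reads
$2-u_1-u_2\leq2+w_1$, which forces $3F(\bc,\zb)\geq11$. So (A$^*$) holds.
Now take $u=(-\varepsilon,0)$ and $w=(0,\varepsilon)$ with
$\varepsilon>0$ small. Both centers are at distance $2+\varepsilon$ from
$\xi^1$, so $(\bc,\zb)$ is feasible for \eqref{eq:pq}, and
$3F(\bc,\zb)=11-2\varepsilon+3\varepsilon^2<11$. Hence (C) fails.
\hfill$\Box$
\end{example}

\gap
\noindent{\bf Conclusion.} The link between local optimality in mixed-norm
clustering and the PIP subproblems follows from the inclusions
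\eqref{eq:outer} and \eqref{eq:inner} and the convexity of the loss. The
form of the nearest-center constraints matters only in \eqref{eq:inner},
which is why the separation assumption can be confined to the ties.

\gap
\noindent{\bf A remaining question.} The proof of
Proposition~\ref{pr:sep}(b) moves one coordinate at a time. We have not
determined which convex sets other than boxes allow separation to be
dropped for $K$-medians.

\end{document}
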